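# How Weak a Signal Can a Stepwise Search Select? A Polynomial-Time Guarantee and a Matching Low-Degree Bound under the Sparse Riesz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact variable selection in linear regression with $p$ candidate variables, at most $d=\lfloor p^\vartheta\rfloor$ nonzero coefficients, $0<\vartheta<1$, and Gaussian noise of known variance $\sigma^2$. The columns have length at most $\sqrt n$, and the sparse eigenvalues lie between constants $c_*<1<c^*$ up to a rank that is a large multiple of $d$. Write the smallest nonzero coefficient as $M\sigma\sqrt{2(\log p)/n}$. Exhaustive search succeeds uniformly over this class when $M>(1+\sqrt\vartheta)/\sqrt{c_*}$, and no method does so below that level. We give a polynomial-time stepwise search that succeeds when, in addition, $M>\sqrt{1-\vartheta}/c_*$. It therefore reaches the information-theoretic limit, constant included, when $c_*\ge(1-\sqrt\vartheta)/(1+\sqrt\vartheta)$. We show that the additional requirement is necessary, with the same constant, for estimators that are low-degree polynomials in the design. Under a conjecture on negatively spiked covariance matrices, and for $\vartheta<1/2$, every polynomial-time method needs $M\ge(\sqrt{1-\vartheta}-\sqrt\vartheta)/c_*$. The main tool is a bound on the number of models at which a stepwise search can stall.

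**Keywords:** best subset selection, block addition, computational threshold, low-degree polynomials, selection consistency, sparse Riesz condition, stepwise regression, sweep operation.

## 1 Introduction

Regression with more candidate variables than observations is usually studied under two assumptions: few coefficients are nonzero, and small sets of columns are not too collinear. The second is commonly expressed by the sparse Riesz condition of Zhang and Huang (2008), which keeps the sparse eigenvalues in an interval $[c_*,c^*]$. Several fast methods then recover the true model once the smallest coefficient is a large enough multiple $M$ of $\sigma\sqrt{2(\log p)/n}$, and this order cannot be improved (Wainwright, 2009). This leaves open how much is lost by giving up exhaustive search. The required sample size is proportional to $M^2$, and $M$ depends on the collinearity.

An, Huang, Yao and Zhang (2008) proved that forward addition followed by backward deletion is consistent under a BIC whose penalty is about $2\log p$. Their lower bound on $M$ exceeds $1/c_*$ and approaches it for very sparse models. Their proof confines the search to small deterministic collections of models, and needs roughly $d\log d=O(\log p)$ for $d$ true variables. One may ask whether the factor $1/c_*$ comes from the proof, from stepwise searching, or from the need for a fast algorithm.

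We address this question for $d=\lfloor p^\vartheta\rfloor$. Two levels appear:
$$
M_{\rm stat}=\frac{1+\sqrt\vartheta}{\sqrt{c_*}},\qquad M_{\rm comp}=\frac{\sqrt{1-\vartheta}}{c_*}. \tag{1}
$$
For known $\sigma$ and columns of length at most $\sqrt n$, the first is the information-theoretic threshold. Our main result is that a stepwise search with small moves and block additions succeeds in polynomial time when $M>\max(M_{\rm stat},M_{\rm comp})$. This holds for every support and every design satisfying the sparse Riesz condition with rank a large enough multiple of $d$.

Below $M_{\rm comp}$ we construct well-conditioned Gaussian designs on which no low-degree polynomial estimates the support better than the zero vector does. Thus a gap between exhaustive search and low-degree estimation opens when $c_*<(1-\sqrt\vartheta)/(1+\sqrt\vartheta)$, while for larger $c_*$ a polynomial-time search loses nothing. Our lower bound for arbitrary polynomial-time methods is conditional and has a smaller constant. It agrees with $M_{\rm comp}$, and with the level $1/c_*$ of An et al., as $\vartheta\to0$.

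The search we analyse is not the one-pass procedure of An et al., but the proof develops their counting idea. We count the models at which a search can stall, rather than the paths it can follow. Those that differ from the true model in $k$ variables lie in a deterministic collection of size $p^{\eta k}$, with $\eta$ as small as we please. The noise is therefore negligible on the variables that are in error. The counting combines Maurey's sampling argument with the fingerprints of the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).

The factor $1+\sqrt\vartheta$ is familiar from orthogonal and independent designs (Genovese et al., 2012; Butucea et al., 2018). Ji and Jin (2012) and Jin, Zhang and Zhang (2014) found exact phase diagrams for sparse Gram matrices and random supports. We borrow their use of small connected components. Under the sparse Riesz condition alone, however, many weak correlations can act together, and this is what produces $M_{\rm comp}$. The guarantees known to us in that generality come from concave penalties (C.-H. Zhang, 2010; T. Zhang, 2013; Feng and Zhang, 2019) or forward-backward search (T. Zhang, 2011). They require $M$ to be at least $1/c_*$ or leave the constant unspecified.

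Computational lower bounds for sparse regression have mostly concerned ill-conditioned designs (Zhang, Wainwright and Jordan, 2014; Foster, Karloff and Thaler, 2015). Gao and Aragam (2025) transferred the first of these to variable selection. Lin, Mirrokni and Woodruff (2026) gave a conditional lower bound on the model size needed for a good fit. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) used nearly singular negative spikes to obtain gaps for prediction. We also use a negative spike, but of fixed strength, so the condition number stays bounded and the Lasso keeps its usual rates.

Section 2 describes the search and the counting theorem. Section 3 states the main results. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Consider
$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbf I_n), \tag{2}
$$
where $X=(x_1,\dots,x_p)$ is an $n\times p$ matrix and $\sigma$ is known. The true model is $I=\{j:\beta_j\ne0\}$. For a model $J$, let $P_J$ be the projection onto the span of its columns $X_J$. Put $P_J^\perp=\mathbf I_n-P_J$ and $L(J)=\|P_J^\perp y\|^2$.

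Fix $0<c_*<1<c^*$ and $0<\vartheta<1$, and write $d=\lfloor p^\vartheta\rfloor$ and $\ell=\log p$. All limits are taken as $p\to\infty$. The sparse Riesz condition with rank $m$ is
$$
c_*\|u\|^2\le \|X_Ju\|^2/n\le c^*\|u\|^2\quad\text{for all } u \text{ and all } |J|\le m. \tag{3}
$$

### 2.2 Algorithm

Here, in section 2.3 and in the proofs of Theorems 1 and 2, we replace $X,y,\beta$ by $X/\sqrt n$, $y/\sigma$, $\sqrt n\beta/\sigma$. Then $\sigma=1$ and the columns have length at most one.

The search has two tuning constants, $a\in(1,2]$ and an integer $r$. Put
$$
\lambda_0=a\sqrt{2\ell},\qquad \lambda=a^2\sqrt{2(1-\vartheta)\ell},\qquad \gamma=a/c_*,\qquad \theta=a^2\sqrt{2\ell/c_*}.
$$
Models are compared by
$$
Q(J)=L(J)+\lambda_0^2|J|. \tag{4}
$$

**Stage I – Forward addition and exchange:**

1. Run ordinary forward addition for $d_0=\lceil(1+4/c_*^2)d\rceil$ steps.
2. Add the variable that lowers $L$ most, then delete the variable whose removal raises $L$ least. Repeat as long as such an exchange lowers $L$ by at least $\ell$.

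**Stage II – Small moves and block additions:**

3. If some $J'$ differing from the current model $J$ in at most $r$ variables has $Q(J')\le Q(J)-1$, move to $J'$ and repeat this step. Call $J$ *stable* if there is no such $J'$.
4. At a stable $J$, start from the least squares estimate in $J$ and apply the following map $b\mapsto\Phi_J(b)$ a total of $\lceil\ell^2\rceil$ times. Form $u=b+X'(y-Xb)/c^*$. Keep $u_j$ for $j\in J$, and for $j\notin J$ replace $u_j$ by
$$
\operatorname{sgn}(u_j)\min\Big\{|u_j|,\ \frac{(|u_j|-\lambda/c^*)_+}{1-1/(\gamma c^*)}\Big\}. \tag{5}
$$
Call the result $\hat b$, and let $B=\{j\notin J:|\hat b_j|>\theta\}$.
5. If $Q(J\cup B)\le Q(J)-1$, move to $J\cup B$ and return to step 3. Otherwise stop and set $\widehat I=J$.

**Remark 1.** (i) Criterion (4) is a slightly inflated version of the risk inflation criterion of Foster and George (1994). It is also the known-variance form of the BICP of An et al.

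(ii) Exchanges as in step 2 were analysed by Shalev-Shwartz, Srebro and Zhang (2010), and moves as in step 3 are used by Hazimeh and Mazumder (2020). The map (5) is the thresholding rule of the minimax concave penalty (C.-H. Zhang, 2010). Its level $\lambda$ is matched to $\log(p/d)$, so it can admit a power of $p$ noise variables. Step 4 uses them only provisionally.

### 2.3 Where the search can stall: heuristics

Suppose the current model lacks a large group $A$ of true variables whose columns nearly cancel, so that $X_A'X_A\beta_A\approx c_*\beta_A$. Adding the whole group lowers $L$ by about $c_*\beta_j^2$ per variable, and exhaustive search compares this with $2\log p$. Adding one member lowers $L$ by only about $c_*^2\beta_j^2$. A fast search can try out about $d$ variables at a time, so this smaller gain must exceed $2\log(p/d)$. That is the level $M_{\rm comp}$.

The difficulty is that a stable model is chosen by the data. It might lack exactly those true variables on which the noise is least favourable. To exclude this, sweep $\Sigma=X'X$ on the true model. With $N=I^c$, define a symmetric matrix $\Gamma$ and a vector $t$ by
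$$
\begin{gathered}
\Gamma_{II}=-\Sigma_{II}^{-1},\qquad \Gamma_{IN}=\Sigma_{II}^{-1}\Sigma_{IN},\qquad \Gamma_{NN}=X_N'P_I^\perp X_N,\\
t_I=\Sigma_{II}^{-1}X_I'y,\qquad t_N=X_N'P_I^\perp y.
\end{gathered}
$$
These objects are used only in the analysis.

For $\delta>0$, join $i\ne j$ by an edge if $|\Gamma_{ij}|>\delta$. Collect the remaining off-diagonal entries in
$$
W_{ij}=\Gamma_{ij}1\{i\ne j,\ |\Gamma_{ij}|\le\delta\}.
$$
Given $\tau>0$, let $\mathscr C_k$ consist of the sets $E$ of size $k$ with the following property. There is a vector $v$ supported on $E$, with $\|v\|^2\le k$, such that every connected component of $E$ with at most $r$ vertices contains a vertex $j$ satisfying
$$
(Wv)_j^2+\sum_{i\in E}W_{ji}^2\ge\tau^2. \tag{6}
$$

With high probability, a small component of the error set $J\triangle I$ that violates (6) can be repaired by a small move. So the error sets of stable models lie in the collections $\mathscr C_k$, which do not depend on the noise. The next theorem shows that these collections are small.

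**Theorem 1.** *Suppose (3) holds and $|I|\le d$. For any $\eta>0$, $r\ge4/\eta$ and $\tau>0$, there are $\delta,K_1,p_0$, depending only on $\eta,r,\tau,c_*,c^*$, such that*
$$
|\mathscr C_k|\le p^{\eta k}\qquad\text{for } p\ge p_0\text{ and } 1\le k\le(m-d)/K_1 .
$$

## 3 Main theoretical results

We return to the original scale of (2) and impose the following conditions.

**C1** (Design). $\|x_j\|^2\le n$ for all $j$, and (3) holds with $m\ge Kd$.

**C2** (Sparsity). $|I|\le d$.

**C3** (Signal). $|\beta_j|\ge M\sigma\sqrt{2(\log p)/n}$ for all $j\in I$.

**Theorem 2.** *In each part, the constants depend only on $\vartheta,c_*,c^*,M$, and the convergence is uniform under C1–C3.*

*(i) If $M>M_{\rm stat}$, there are $a$ and $K$ such that, with probability tending to one, $I$ is the unique minimizer of $Q$ among models with at most $m-d$ variables.*

*(ii) If $M>\max(M_{\rm stat},M_{\rm comp})$, there are $a$, $r$ and $K$ such that, with probability tending to one, the search of section 2.2 stops after $O\{d\log(p+\|y\|/\sigma)\}$ moves and $\widehat I=I$. Each move takes time polynomial in $n$ and $p$.*

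To state the converse, say that an estimator $f$ of the indicator vector $1_I$ has *degree $D$* if each coordinate is a polynomial of degree at most $D$ in the entries of $X$. Its coefficients may be arbitrary measurable functions of $y$ and $X'y$. This class contains all polynomials of degree $D$ in $(X,y)$, which are a standard model of efficient estimation (Schramm and Wein, 2022).

**Theorem 3.** *(i) If $M<M_{\rm stat}$, then for every $K$ and every selector, the infimum of $P(\widehat I=I)$ under C1–C3 tends to zero.*

*(ii) If $M<M_{\rm comp}$, there are $\alpha>0$ and distributions for $(X,\beta,\sigma)$ in (2), with $n=\lceil d^{1+\alpha}\rceil<p$, that have the following properties.*

- *Conditions C1–C3 hold with $m=\lfloor d^{1+\alpha/2}\rfloor$, with probability tending to one.*
- *$\sigma=\sigma_0+o_P(n^{-1/2})$ for a deterministic sequence $\sigma_0\to1$.*
- *Every estimator $f$ of degree at most $d^{\alpha/8}$ satisfies*
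$$
\mathbb E\|f-1_I\|^2\ge(1-o(1))\,\mathbb E|I|.
$$

The last bound is asymptotically the risk of $f=0$. It is unconditional, but it covers only a class of estimators. For a statement about all fast methods we need an assumption.

**Conjecture NS.** Fix $c_0,\alpha\in(0,1)$. Let $s$ be the indicator of a uniformly random $d$-subset of $d^2$ coordinates. Given $\lceil d^{1+\alpha}\rceil$ independent samples, no randomized polynomial-time test distinguishes $N(0,\mathbf I)$ from $N(0,\mathbf I-(1-c_0)ss'/d)$ with both error probabilities tending to zero.

Hardness of negatively spiked models, often with randomly signed spikes, is studied by Bandeira, Kunisky and Wein (2020), Brennan and Bresler (2020), Kelner et al. (2024) and Buhai et al. (2024). We allow exact real arithmetic and sampling from continuous distributions.

**Theorem 4.** *Assume Conjecture NS. Let $\vartheta<1/2$ and $M<(\sqrt{1-\vartheta}-\sqrt\vartheta)/c_*$. Then for every $K$, no randomized polynomial-time selector has $P(\widehat I=I)\to1$ uniformly under C1–C3.*

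**Remark 2.** (i) We have $M_{\rm comp}>M_{\rm stat}$ exactly when $c_*<(1-\sqrt\vartheta)/(1+\sqrt\vartheta)$. For $\vartheta=1/4$ the critical value is $c_*=1/3$. Below the critical value, the ratio $M_{\rm comp}^2/M_{\rm stat}^2$ grows like $1/c_*$.

(ii) The usual argument for a concave penalty takes the penalty level $\sqrt{2\ell}$ and concavity below $c_*$, and asks the oracle estimate to reach the flat part of the penalty. In the worst case this needs $M>1/c_*+\sqrt{\vartheta/c_*}$, which is strictly larger than both levels in (1).

(iii) Theorems 2 and 4 remain valid if one insists on $\|x_j\|^2=n$. Theorem 3(i) uses shorter columns, so we do not claim that $M_{\rm stat}$ is necessary under exact normalization.

(iv) The constants $r$ and $K$ grow as $M$ approaches the threshold, and the degree of the running time grows with $r$. Whether $M_{\rm comp}$ is necessary for all polynomial-time methods under Conjecture NS remains open.

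## 4 Appendix

In the proofs of Theorems 1 and 2 and their lemmas, $C$ and $c$ denote positive constants depending only on $\vartheta,c_*,c^*,a$. They do not depend on $\eta,r,\tau,\delta$ or $K$. We take $K$, and then $p$, as large as needed. For a model $J$ write
$$
E=J\triangle I,\qquad A=I\setminus J,\qquad F=J\setminus I,\qquad f(E)=Q(J)-Q(I).
$$
Let $b^o$ be the least squares estimate in the model $I$.

**Lemma 1.** *There is $C_0\ge1$, depending only on $c_*$ and $c^*$, such that for $|E|\le m-d$ the norms of $\Gamma_{EE}$, $\Gamma_{EE}^{-1}$ and $\Gamma_{IE}$ are at most $C_0$. Let $b$ be the least squares estimate in $J$, and put $h=\Gamma_{EE}^{-1}t_E$. Then*
$$
h_F=b_F,\qquad h_A=-X_A'P_J^\perp y,\qquad b_I=t_I-\Gamma_{IE}h,\qquad L(J)-L(I)=-t_E'h .
$$

**Proof.** By (3), the eigenvalues of $-\Gamma_{II}$ lie in $[1/c^*,1/c_*]$ and those of $\Gamma_{FF}$ lie in $[c_*,c^*]$. Also $\|\Gamma_{IF}\|\le\sqrt{c^*/c_*}$. For any $u$,
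$$
(-u_A,u_F)'\Gamma_{EE}u=-u_A'\Gamma_{AA}u_A+u_F'\Gamma_{FF}u_F\ge\min(1/c^*,c_*)\|u\|^2 .
$$
This proves the norm bounds.

Now put $e=y-Xb$ and define $h$ by the first two identities. The vector $X_I'e$ equals $-h_A$ on $A$ and vanishes elsewhere. Solving for $b_I$ gives the third identity, whose rows in $A$ read $t_A=\Gamma_{AE}h$. Splitting $e=P_I^\perp e+P_Ie$ in $X_F'e=0$ gives $t_F=\Gamma_{FE}h$. The same splitting in $L(J)=y'e$ gives the last identity. □

By Lemma 1, the graph has degrees at most $\Delta=C_0^2/\delta^2$ once $m-d\ge\Delta+2$. Each vertex therefore lies in a bounded number of connected sets of any fixed size. Subtracting the diagonal and the edge entries from $\Gamma$ also gives
$$
\|W_{EE}\|\le C_\delta:=C_0(2+\Delta)\qquad\text{for } |E|\le m-d.
$$

**Proof of Theorem 1.** Choose an integer $R$ with $4(29/30)^R\le\eta/4$. Choose $\rho\in(0,1)$ with $12\rho R\le\eta/4$, and set $\delta=\rho\tau$.

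Let $E\in\mathscr C_k$, with its vector $v$. Choose one root in each component of $E$. In a component with at most $r$ vertices, called small, the root is chosen to satisfy (6).

Define a random integer vector $z$ supported on $E$, with independent coordinates. Each $z_i$ is the difference of two independent Poisson variables with means $\rho\{1+(v_i)_+\}$ and $\rho\{1+(v_i)_-\}$. Then $\mathbb E\|z\|_1\le3\rho k$ and $\mathbb E\|z\|^2\le4k$.

Let $j$ be the root of a small component and put $Y=(Wz)_j$. We have
$$
\mathbb EY=\rho(Wv)_j,\qquad \operatorname{Var}Y\ge\rho^2\sum_{i\in E}W_{ji}^2,
$$
so $\mathbb EY^2\ge\delta^2$ by (6). For $q\ge2$, the $q$th cumulant of $Y$ has absolute value at most $\delta^{q-2}\operatorname{Var}Y\le(\mathbb EY^2)^{q/2}$. A set of four elements has 15 partitions, so $\mathbb EY^4\le15(\mathbb EY^2)^2$. The Paley–Zygmund inequality now gives $P(|Y|\ge\delta/2)\ge1/30$.

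Take independent copies $z^1,\dots,z^R$, and put
$$
H=\{j:\max_{l\le R}|(Wz^l)_j|\ge\delta/2\}.
$$
By Markov's inequality, some realization satisfies
$$
\sum_l\|z^l\|_1\le\eta k/4,\qquad \sum_l\|z^l\|^2\le16Rk,
$$
and leaves at most $\eta k/4$ roots of small components outside $H$. Any $H'\subset H$ with $|H'|+k\le m-d$ has $|H'|\delta^2/4\le16RC_\delta^2k$. Hence $|H|\le K'k$ with $K'=64RC_\delta^2/\delta^2$, provided $K_1\ge K'+\Delta+2$.

We can therefore encode $E$ by four pieces of data.

- The vectors $z^l$, which determine $H$. There are at most $(2pR+1)^{\eta k/4}$ choices.
- The roots in $H$. There are at most $2^{K'k}$ choices.
- The other roots, which number at most $\eta k/4+k/r\le\eta k/2$. There are at most $(p+1)^{\eta k/2}$ choices.
- For each vertex reached in exploring $E$ from its roots, the set of its neighbours in $E$. There are at most $2^{\Delta k}$ choices in all.

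The product is at most $p^{\eta k}$ for large $p$. □

We next study step 4 of the search. Put $\dot\rho(u)=\{\operatorname{sgn}(u)(\lambda-|u|/\gamma)_+\}$ for $u\ne0$, and $\dot\rho(0)=[-\lambda,\lambda]$. Then
$$
(g-\tilde g)(u-\tilde u)\ge-(u-\tilde u)^2/\gamma\qquad\text{for } g\in\dot\rho(u),\ \tilde g\in\dot\rho(\tilde u). \tag{7}
$$
At a fixed point $b$ of $\Phi_J$, the vector $g=X'(y-Xb)$ has $g_j=0$ for $j\in J$ and $g_j\in\dot\rho(b_j)$ for $j\notin J$.

Let $G$ be the set of noise vectors for which
$$
\max_{j\notin I}|t_j|\le2\sqrt\ell,\qquad \#\{j\notin I:|t_j|>\lambda/a\}\le d .
$$
This set is symmetric about the origin. The expected value of the count is at most $2p^{1-a^2(1-\vartheta)}=o(d)$, so $P(G)\to1$.

**Lemma 2.** *Fix $K'\ge1$. There is $K_2$ such that the following holds for large $K$. Suppose $\varepsilon\in G$, $|E|\le K'd$, and the least squares estimate in $J$ is within $\sqrt{K'd\ell}$ of $b^o$. Then the iterates in step 4 have at most $K_2d$ nonzero entries. They converge to a fixed point $b^J$, and $\|\hat b-b^J\|=o(1)$.*

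*For $J=I$, both $b^I-\beta$ and $y-Xb^I$ are odd, $C$-Lipschitz functions of $\varepsilon\in G$.*

**Proof.** If $b,\tilde b,\Phi_J(b),\Phi_J(\tilde b)$ are supported in a common set of size $m$, then (3) and (5) give
$$
\|\Phi_J(b)-\Phi_J(\tilde b)\|\le\kappa\|b-\tilde b\|,\qquad \kappa=\frac{1-c_*/c^*}{1-1/(\gamma c^*)}<1 .
$$
On $G$, the vector $\Phi_J(b^o)-b^o$ has at most $(K'+2)d$ nonzero entries, each at most $C\sqrt\ell$ in absolute value. Take $R_0$ to be a large multiple of $\sqrt{d\ell}$, so that $R_0^2\ge K'd\ell$ and $\|\Phi_J(b^o)-b^o\|\le(1-\kappa)R_0$.

Suppose $\|b-b^o\|\le R_0$ and $b$ has at most $m/4$ nonzero entries. Let $j\notin I\cup J$ have $|t_j|\le\lambda/a$. Then $\Phi_J(b)_j$ can be nonzero only if
$$
\big|\{(\mathbf I-\Sigma/c^*)(b-b^o)\}_j\big|>\lambda(1-1/a)/c^* .
$$
The vector in braces has norm at most $R_0$ on any $m/2$ coordinates. So there are at most $CR_0^2/\ell=O(d)$ such $j$.

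For a suitable $K_2$, the map $\Phi_J$ therefore preserves the closed set of $K_2d$-sparse vectors within $R_0$ of $b^o$. It is a contraction on that set, and $\kappa^{\ell^2}R_0\to0$. This proves the first part.

For $J=I$, each iterate minus $\beta$ is odd in $\varepsilon$. Let $D$ be the difference of the fixed points for $\varepsilon,\tilde\varepsilon\in G$. By (7) and (3),
$$
(1-1/a)\|XD\|^2\le\|XD\|^2-\|D\|^2/\gamma\le (XD)'(\varepsilon-\tilde\varepsilon).
$$
Together with (3), this gives the Lipschitz bounds. □

Suppose a real function $\varphi$ is odd and $\Lambda$-Lipschitz on a symmetric set $G'$. Extend it to all of $\mathbb R^n$ with the same Lipschitz constant, and take the odd part of the extension. Gaussian concentration gives
$$
P\{\varepsilon\in G',\ \varphi(\varepsilon)\ge x\}\le e^{-x^2/(2\Lambda^2)},\qquad x>0. \tag{8}
$$
Lipschitz concentration was used for convex penalties by Bellec and Tsybakov (2017).

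Define $\xi_j=b^I_j-\beta_j$ for $j\in I$ and $\xi_j=x_j'(y-Xb^I)$ for $j\notin I$. Every subvector of $\xi$ of length at most $m$ is odd and $C$-Lipschitz on $G$.

The next lemma shows that the provisionally admitted noise variables stay below $\theta$.

**Lemma 3.** *For large $K$, with probability tending to one, $\max_{j\notin I}|b^I_j|\le\theta/a$.*

**Proof.** Work on $G$, and let $Z=\{j\notin I:b^I_j\ne0\}$. For $j\in Z$ we have $|\xi_j+b^I_j/\gamma|\ge\lambda$. Applying (8) to signed sums of these quantities gives
$$
P(\varepsilon\in G,\ T\subset Z)\le(2p^{-c})^{|T|}\qquad(|T|\le m). \tag{9}
$$
Fix an integer $q$ with $cq\ge2$. In this proof the graph and $W$ are formed with their own small $\delta$, chosen at the end. We claim that four properties hold with probability tending to one.

*(a) Every component of $Z$ has fewer than $q$ vertices.* There are $O(p)$ connected sets of size $q$, so this follows from (9).

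*(b) $\sum_{i\in Z}W_{ji}^2\le3q\delta^2$ for all $j$.* Let $T_j$ index the $m-d-1$ entries of largest absolute value in row $j$ of $W$. Their squares sum to at most $C_0^2$. Indices in $Z\setminus T_j$ contribute at most $K_2dC_0^2/(m-d-1)$, which is at most $q\delta^2$ for large $K$.

Suppose $Z\cap T_j$ contributes at least $2q\delta^2$. Then the sum of $\prod_{l\le q} W_{ji_l}^2$ over ordered tuples of distinct elements of $Z\cap T_j$ is at least $(q\delta^2)^q$. By (9), this sum has expectation at most $(2C_0^2p^{-c})^q=O(p^{-2})$. Markov's inequality and a union bound over $j$ give (b).

*(c) The quantities $\varphi_j=\sum_{i\in Z}W_{ji}b^I_i$ satisfy $\max_j|\varphi_j|\le C\delta\sqrt{q\ell}$.* The subset of $G$ where (b) holds is symmetric. On it, $\varphi_j$ is odd and $C\delta\sqrt q$-Lipschitz, since the difference of two values involves only the union of two sets $Z$. Now apply (8).

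*(d) For each connected $U\subset I^c$ with $|U|<q$, the projection of $\varepsilon$ on the span of $P_I^\perp X_U$ has squared norm at most $2a\ell$.* This is a union bound over $O(p)$ chi-squared variables with bounded degrees of freedom.

Let $U$ be a component of $Z$, and put $u=b^I_U$ and $x=(u'\Gamma_{UU}u)^{1/2}$. The residual $y-Xb^I$ is orthogonal to $X_I$, so
$$
\xi_U=t_U-\Gamma_{UU}u-\varphi_U+W_{UU}u .
$$
The fixed-point equations give $u'\xi_U\ge0$. By (a), (c) and (d),
$$
x^2\le x\sqrt{2a\ell}+Cq\delta\sqrt\ell\,\|u\|+q\delta\|u\|^2 .
$$
Since $\|u\|\le x/\sqrt{c_*}$ and $\sqrt a<a$, a small enough $\delta$ gives $x\le a\sqrt{2\ell}$. Hence $\|u\|\le\theta/a$. □

**Proof of Theorem 2.** We first prove (ii). Choose $a\in(1,2]$ with $M\ge a^3\max(M_{\rm stat},M_{\rm comp})$. For $j\in I$ this gives
$$
\sqrt{c_*}\,|\beta_j|\ge a^2(1+\sqrt\vartheta)\lambda_0,\qquad |\beta_j|\ge a\theta,\qquad |\beta_j|\ge\gamma\lambda. \tag{10}
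$$
The remaining constants are fixed in this order: $K_0$ in Step 1, $\eta$ in Step 4, $r=\lceil4/\eta\rceil$, $\tau$ in Step 3, $\delta$ from Theorem 1, and finally $K$.

With probability tending to one, $\varepsilon\in G$, the conclusion of Lemma 3 holds, and so do the following.

- **(N1)** $\|P_I\varepsilon\|^2\le d\ell$, and $L(I)-L(I\cup F)\le2a|F|\ell$ for all $F\subset I^c$ with $|F|\le m-d$.
- **(N2)** $\|(P_{I\cup U}-P_{I\setminus U})\varepsilon\|^2\le\vartheta\lambda_0^2$ for every connected $U$ that meets $I$ and has $|U|\le r$.
- **(N3)** $\|t_E-\beta_E\|+\|\xi_E\|\le C\sqrt{\eta k\ell}$ for all $1\le k\le K_0d$ and $E\in\mathscr C_k$.

The first two are chi-squared union bounds, and only $O(d)$ sets occur in (N2). For (N3), apply (8) along a $1/2$-net of the unit sphere of $\mathbb R^k$. By Theorem 1, the failure probability is at most $2\sum_{k\ge1}p^{\eta k}5^kp^{-2\eta k}\to0$. The rest of the proof is deterministic.

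*Step 1. The search stays among models of size $O(d)$.* Put $\nu=d\ell+2a(d_0+1)\ell$. By (N1), $\|P_{I\cup J}\varepsilon\|^2\le\nu$ whenever $|J|\le d_0+1$. For $|J|=d_0$ let $\Psi=L(J)-\|\varepsilon\|^2+\nu\ge0$.

The best addition lowers $L$ by at least
$$
\|X_{I\cup J}'P_J^\perp y\|^2/d\ge c_*\{L(J)-L(I\cup J)\}/d\ge c_*(\Psi-\nu)/d .
$$
Let $b$ be the least squares estimate in the enlarged model. Then $c_*\|b-\beta\|^2\le2(\Psi+\nu)$. That model has at least $4d/c_*^2$ variables outside $I$, and deleting $j$ costs at most $b_j^2$. So the cheapest deletion costs at most $c_*(\Psi+\nu)/(2d)$.

An exchange therefore gains at least $c_*(\Psi-3\nu)/(2d)$. Stage I ends after $O\{d\log(p+\|y\|)\}$ moves, with $\Psi\le Cd\ell$ and hence $f(E)\le Cd\ell$.

For $|F|\le m-d$, (N1) gives
$$
f(E)\ge2(a^2-a)|F|\ell-\lambda_0^2d. \tag{11}
$$
Stage II lowers $Q$. As long as each move adds $O(d)$ variables, (11) keeps $|E|\le K_0d$ for a constant $K_0$. It also limits the number of moves to $O(d\ell)$. The required bound on the size of a block is checked at the end of Step 3.

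*Step 2. Small connected errors raise the criterion.* We show that every nonempty connected $U$ with $|U|\le r$ satisfies
$$
f(U)\ge c(\|t_U\|^2+\ell). \tag{12}
$$
Take $J=I\triangle U$. By (N1),
$$
f(U)\ge L(J)-L(I\cup F)-\lambda_0^2|A|+2(a^2-a)|F|\ell .
$$
Since $\|t_F\|^2\le4|F|\ell$, this proves (12) when $A$ is empty. Otherwise (N2) and (10) give
$$
\{L(J)-L(I\cup F)\}^{1/2}\ge\sqrt{c_*}\|\beta_A\|-\sqrt\vartheta\lambda_0\ge\frac{\sqrt{c_*}\|\beta_A\|}{1+\sqrt\vartheta}\ge a^2\lambda_0\sqrt{|A|}.
$$
They also give $\|t_A\|\le2\|\beta_A\|$, and (12) follows.

*Step 3. The error set of a stable model belongs to $\mathscr C_k$.* Let $J$ be stable, with $1\le k=|E|\le K_0d$, and take $h$ from Lemma 1. Stability under single additions and deletions gives
$$
h_j^2\le\lambda_0^2+1\quad(j\in A),\qquad h_j^2\ge\lambda_0^2-1\quad(j\in F).
$$
Since $h_F=\Gamma_{FF}^{-1}(t_F-\Gamma_{FA}h_A)$, we obtain
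$$
(\lambda_0^2-1)|F|\le\|h_F\|^2\le C(\|t_F\|^2+|A|\ell). \tag{13}
$$
In particular $\|h\|^2\le C_1k\ell$ for a constant $C_1$. Put $v=h/\sqrt{C_1\ell}$.

Suppose a component $U$ of $E$ has $|U|\le r$ and no vertex satisfying (6). Put
$$
E'=E\setminus U,\qquad \omega=\tau\sqrt r,\qquad \phi=\Gamma_{UE'}h_{E'},\qquad \chi=\Gamma_{E'U}h_U .
$$
There are no edges between $U$ and $E'$, so $\Gamma_{UE'}=W_{UE'}$ and $\phi=(Wh)_U-W_{UU}h_U$. The failure of (6) gives
$$
\|\phi\|\le\omega(\sqrt{C_1\ell}+\|h_U\|),\qquad \|\chi\|\le\omega\|h_U\|.
$$
From $t_U=\Gamma_{UU}h_U+\phi$ we get $\|h_U\|\le C(\|t_U\|+\sqrt\ell)$, provided $C_0\omega\le1/2$.

Using Lemma 1 and $t_{E'}=\Gamma_{E'E'}h_{E'}+\chi$, expand the three quadratic forms to find
$$
f(E)-f(E')-f(U)=2h_U'\phi+\phi'\Gamma_{UU}^{-1}\phi+\chi'\Gamma_{E'E'}^{-1}\chi .
$$
The right side has absolute value at most $C\omega(\|t_U\|^2+\ell)$. For small $\tau$, (12) then gives $f(E)-f(E')\ge c\ell/2>1$. This contradicts stability, so $E\in\mathscr C_k$.

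By Lemma 1, the least squares estimate in $J$ is within $C\|h\|\le C\sqrt{d\ell}$ of $b^o$. Thus Lemma 2 applies, and $|B|\le K_2d$.

*Step 4. The block addition improves every stable $J\ne I$.* By (N3) and (13), $|F|\le C(\eta k+|A|)$. For small $\eta$ this gives $k\le C|A|$, so $A$ is nonempty. With $\zeta=\sqrt{\eta|A|\ell}$, (N3) becomes
$$
\|t_F\|+\|t_A-\beta_A\|+\|\xi_E\|\le C\zeta. \tag{14}
$$

Let $D=b^J-b^I$, $g^J=X'(y-Xb^J)$ and $g^I=X'(y-Xb^I)$. We bound $(g^J_j-g^I_j)D_j$ from below in three cases.

- For $j\notin E$, it is at least $-D_j^2/\gamma$ by (7).
- For $j\in F$, it equals $-\xi_jD_j$.
- For $j\in A$, we have $g^I_j=0$. Since $|\beta_j|\ge\gamma\lambda$, every element of $\dot\rho(b^I_j)$ has absolute value at most $|\xi_j|/\gamma\le|\xi_j|$. So (7) gives the lower bound $-D_j^2/\gamma-|\xi_jD_j|$.

These terms sum to $-\|XD\|^2$. Hence $(c_*-1/\gamma)\|D\|\le\|\xi_E\|$, and
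$$
\|\hat b-b^I\|\le C\zeta,\qquad \|\hat b_A-\beta_A\|\le C\zeta .
$$
The first bound and Lemma 3 give $|B\setminus A|\le C\eta|A|$. For $j\in A\setminus B$ we have $|\hat b_j|\le|\beta_j|/a$, so the second bound gives $\|\beta_{A\setminus B}\|\le C\zeta$.

Let $\tilde b$ be the least squares estimate in $I\cup F$. By Lemma 1 and (14), $\|\tilde b_A-\beta_A\|\le C\zeta$. By (3),
$$
L(J)-L(I\cup F)\ge c_*\|\tilde b_A\|^2,\qquad L(J\cup B)-L(I\cup F)\le c^*\|\tilde b_{A\setminus B}\|^2\le C\zeta^2 .
$$
Therefore
$$
Q(J)-Q(J\cup B)\ge c_*(\|\beta_A\|-C\zeta)_+^2-C\zeta^2-(1+C\eta)\lambda_0^2|A|. \tag{15}
$$
By (10), $c_*\|\beta_A\|^2\ge a^4\lambda_0^2|A|$. For small $\eta$, the right side of (15) is at least $c|A|\ell>1$.

*Step 5. Conclusion.* The search stops after the stated number of moves, and by Step 4 it can stop only at $I$. This proves (ii).

For (i), choose $a$ with $M\ge a^3M_{\rm stat}$. By (11), a minimizer $J$ has $|E|\le K_0d$, and so it is stable. The last inequality in (10) was used only to bound $D$. If $J\ne I$, then (15) holds with $B=A$ without that bound. This contradicts minimality. □

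**Proof of Theorem 3.** We now use the original scale.

*(i)* Take $n\ge p$ and $X'X=nc_*\mathbf I_p$. Let $I$ be a uniformly random $d$-subset, with all its coefficients equal to the bound in C3. The standardized statistics $x_j'y/(\sigma\sqrt{nc_*})$ are independent normal variables with unit variance. Their mean is $M\sqrt{2c_*\ell}$ on $I$ and zero elsewhere.

The Bayes rule selects the $d$ largest. The largest statistic outside $I$ is $(1+o_P(1))\sqrt{2\ell}$. The smallest inside $I$ is $(M\sqrt{c_*}-\sqrt\vartheta+o_P(1))\sqrt{2\ell}$, which is smaller. So the Bayes rule fails with probability tending to one.

*(ii) Step 1. The distribution.* Choose $c_0\in(c_*,1)$ and $\rho\in(0,1-\vartheta)$ with $\sqrt\rho/c_0>M$. A small $\alpha\in(0,1/2)$, with $\vartheta(1+\alpha)<1$, is fixed in Step 3.

Put $k=d/2$. Let $s=1_I$ have independent Bernoulli$(k/p)$ entries, conditioned on $\Omega=\{|I|\le(1+c_0/2)k\}$. Independently, let $\omega\sim N(\omega_0,2/(kn))$, where $\omega_0=\sqrt{2\rho\ell/n}$. On $\Omega$,
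$$
V=\mathbf I_p-(1-c_0)ss'/k\succeq(c_0/2)\mathbf I_p .
$$
Given $(s,\omega)$, draw the observations independently. Each $y_i$ is $N(0,1)$, and given $y_i$ the $i$th row of $X$ is $N(\omega y_is,V)$.

The covariance matrix of a row has eigenvalue $e=1-(1-c_0)|I|/k+\omega^2|I|$ along $s$, and all its other eigenvalues equal one. Given $(s,\omega,X)$, model (2) holds with
$$
\beta=\omega s/e,\qquad \sigma^2=1-\omega^2|I|/e .
$$
Here $|I|/k$ and $\omega/\omega_0$ are both $1+O_P(k^{-1/2})$, and $\omega_0^2k\to0$. So $e\to c_0$ in probability, and $\sigma$ is within $O_P(\ell\sqrt d/n)=o_P(n^{-1/2})$ of a deterministic $\sigma_0\to1$.

Since $m\ell=o(n)$, the usual Gaussian singular value bounds and a union bound put all sparse eigenvalues of rank $m$ in $[c_0-o(1),1+o(1)]$. Multiplying $X$ by $1-1/\ell$ brings all column norms below $\sqrt n$ with high probability, and does not change the class of estimators. We ignore this factor. Thus C1–C3 hold with probability tending to one.

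*Step 2. A representation.* Put $w=X'y/\|y\|$. Let the columns of $O$ be an orthonormal basis of $y^\perp$, chosen as a function of $y$, and put $Z=O'X$. Then
$$
X=yw'/\|y\|+OZ. \tag{16}
$$
The vector $y$ is independent of $(s,\omega)$. Given $(y,s)$, the rows of $Z$ are independent $N(0,V)$ and independent of $w$, and
$$
w\sim N\Big(\omega_0\|y\|s,\ \mathbf I_p+\frac{2\|y\|^2/n-1+c_0}{k}\,ss'\Big).
$$
On the event $\|y\|^2\ge n/2$ we may therefore write
$$
w=zs+g,\qquad g\sim N(0,\mathbf I_p),\qquad z\sim N\Big(\omega_0\|y\|,\frac{2\|y\|^2/n-1+c_0}{k}\Big). \tag{17}
$$
Given $y$, the variables $z$, $g$ and $(s,Z)$ are independent. Note that $z^2=(2\rho+o_P(1))\ell$.

*Step 3. The posterior.* Given $(y,z,w)$, the law of $s$ is a product of Bernoulli$(\pi_j)$ laws conditioned on $\Omega$, where
$$
\pi_j\le\min\{1,(2k/p)e^{zw_j-z^2/2}\}.
$$
In studying the $\pi_j$ we may drop the conditioning on $\Omega$, whose probability tends to one. Then $\sum_j\pi_j=k+O_P(\sqrt k)$.

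Put $S=\sum_j\pi_j^2$. For $0<u\le1$,
$$
\mathbb E(S\mid z)=k\,\mathbb E(\pi_1\mid z,s_1=1)\le k(2k/p)^ue^{u(1+u)z^2/2}=d\,p^{-u\{1-\vartheta-(1+u)\rho\}+o_P(1)} .
$$
Since $\rho<1-\vartheta$, we can choose $u$, and then $\alpha$, so that $S\le d^{1-2\alpha}$ with probability tending to one.

Fix $(y,z,w)$ with $S\le d^{1-2\alpha}$ and $\sum_j\pi_j=(1+o(1))k$. By Chernoff's bound, the product posterior gives $\Omega^c$ probability at most $e^{-c'd}$ for some $c'>0$.

*Step 4. Polynomials.* By (16), each coordinate of $f$ is now a polynomial in $Z$ of degree at most $D\le d^{\alpha/8}$. We use Theorem 2.2 of Schramm and Wein (2022). It states that if one observes a random vector $Y$ plus independent standard Gaussian noise, then every polynomial $f_0$ of degree at most $D$ in the observation satisfies
$$
(\mathbb E f_0x)^2\le \mathbb Ef_0^2\,\sum_{l=0}^D\frac1{l!}\sum_{i_1,\dots,i_l}\kappa(x,Y_{i_1},\dots,Y_{i_l})^2. \tag{18}
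$$
Here $\kappa$ is the joint cumulant and $x$ is a function of $Y$. We may take $x=s_j$, because replacing $s_j$ by $\mathbb E(s_j\mid Y)$ changes neither side. If $T_j$ denotes the double sum in (18), the conditional risk of $f_j$ is at least $\mathbb Es_j-T_j$.

The matrix $\sqrt{2/c_0}\,Z$ has this form. Given $s$, the rows of $Y$ are independent centred Gaussian vectors with covariance
$$
(2/c_0-1)\mathbf I_p-(\mu/k)ss'\succeq0,\qquad \mu=2(1-c_0)/c_0 .
$$
Integrate out $Y$ in the cumulant generating function of $(s_j,Y)$. The multiple of the identity contributes no term involving $s_j$. So the cumulants in (18) vanish for odd $l$.

For $l=2q$, each cumulant is a sum over the $(2q-1)!!$ pairings of the entries of $Y$. A pairing contributes only if paired entries lie in the same row. It then contributes $(-\mu/k)^q$ times the joint cumulant of $s_j$ and the $q$ products $s_is_{i'}$ of paired column indices. The triangle inequality and $\{(2q-1)!!\}^2\le(2q)!$ give
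$$
T_j\le\sum_{q\le D/2}\Big(\frac{n\mu^2}{k^2}\Big)^q\sum_{i_1,\dots,i_{2q}}\kappa(s_j,s_{i_1}s_{i_2},\dots,s_{i_{2q-1}}s_{i_{2q}})^2. \tag{19}
$$

First evaluate (19) under the product posterior. Let $U$ be the set of all indices that appear in a cumulant, including $j$. The cumulant vanishes unless the $q$ pairs connect $U$, which forces $|U|\le q+1$. By the moment–cumulant formula, its absolute value is at most $(q+1)^{q+1}\prod_{i\in U}\pi_i$. Each $U$ arises from at most $(q+1)^{2q}$ tuples. For $q\ge1$, the inner sum is therefore at most
$$
\pi_j^2(q+1)^{4q+3}\max(1,S)^q\le\pi_j^2(D^7d^{1-2\alpha})^q .
$$
Since $nD^7d^{1-2\alpha}/k^2=O(d^{-\alpha/8})$, the right side of (19) is $(1+o(1))\pi_j^2$.

Conditioning on $\Omega$ changes each cumulant by at most $(q+1)^{q+2}e^{-c'd}$. The squares of these changes, summed over $j$ and all terms of (19), total at most $\exp\{O(D\ell)-2c'd\}=o(1)$. Hence $\sum_jT_j\le3S+o(1)=o(d)$.

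The conditional risk is thus at least $(1-o(1))k$ on an event whose probability tends to one. Since $\mathbb E|I|=(1+o(1))k$, this proves (ii). □

**Proof of Theorem 4.** Choose $c_0\in(c_*,1)$ and $\rho>0$ with
$$
\sqrt\rho/c_0>M,\qquad (\sqrt\rho+\sqrt\vartheta)^2<1-\vartheta .
$$
Use Steps 1 and 2 of the preceding proof with $\alpha=1/4$, with $k=d$, and with $I$ a uniformly random $d$-subset. We simulate this model from $n-1$ spiked samples of dimension $d^2$. The method is in the spirit of the rejection kernels used by Brennan and Bresler (2020).

Draw $y$ and $z$ as in (17). Let $\phi_z$ be the $N(z,1)$ density, and put
$$
\pi=2d^2/p,\qquad \psi=\min(\phi_0,\pi\phi_z),\qquad \pi'=\int\psi .
$$
We have $\pi\phi_z\le\phi_0$ to the left of the point
$$
z+\Big\{\frac{1-2\vartheta-\rho}{2\sqrt\rho}+o_P(1)\Big\}\sqrt{2\ell}.
$$
The fraction exceeds $\sqrt\vartheta$ by the choice of $\rho$. So $1-\pi'/\pi=o_P(1/d)$. Drawing $w_j$ from $\psi/\pi'$ instead of $\phi_z$ for all $j\in I$ therefore changes the law by $o(1)$ in total variation.

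For $j\notin I$, draw $w_j$ in two steps. With probability $\pi'$, mark $j$ and use the density $\psi/\pi'$. Otherwise use $(\phi_0-\psi)/(1-\pi')$. The number $R$ of marked indices is Binomial$(p-d,\pi')$, and $R\ge d^2-d$ with probability tending to one.

Marked and true variables now receive $w_j$ from the same law, so the simulation need not know which is which.

1. Draw $R$, and append $R-(d^2-d)$ independent standard Gaussian columns to the $d^2$ given columns. Give all these columns values $w_j$ drawn from $\psi/\pi'$.
2. Fill up to $p$ columns with further standard Gaussian columns, and give them unmarked values of $w_j$.
3. Permute the columns and their values $w_j$ at random. Call the resulting matrix $Z$, and form $X$ by (16).

The law of $(X,y,I)$ is within $o(1)$ of the regression model in total variation. Replacing $\sigma$ by $\sigma_0$ in that model costs another $o(1)$, since $\sigma-\sigma_0=o_P(n^{-1/2})$. A uniformly consistent selector therefore returns the planted set with probability tending to one.

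Declare a spike if the selector returns $d$ of the given columns and their sum has squared norm at most $(1+c_0)dn/2$. For the planted set this squared norm is distributed as $c_0d\chi^2_{n-1}$, so the test declares a spike with probability tending to one. Without a spike, each of the at most $d^{2d}$ possible sets passes with probability at most $e^{-c'n}$, and the union has probability tending to zero. This contradicts Conjecture NS.

Normalizing the columns changes the eigenvalues and coefficients by factors $1+o(1)$, which gives the version in Remark 2(iii). □
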